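# The Exact Lower Tail of Projected Bernoulli Vectors, with an Application to Orthogonal Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Orthogonal Least-Squares (OLS) algorithm divides each correlation by the distance from a candidate column to the span of the columns already chosen. We determine how likely this distance is to be small when the column has Bernoulli entries. For a vector $\boldsymbol\xi$ of independent signs, any matrix $\mathbf B$ with singular values $\sigma_a$, and any vector $\mathbf z$, we prove that

$$
\mathbb E\,e^{-\|\mathbf B\boldsymbol\xi-\mathbf z\|^2/2}\le\prod_a\max\Big\{\frac1{\sqrt{1+\sigma_a^2}},\ \frac{1+e^{-\sigma_a^2}}2\Big\}.
$$

The bound is optimal for every choice of singular values. It gives, for every $x\in[0,1]$, the exact worst-case exponent of the probability that $\boldsymbol\xi$ lies within distance $\sqrt{xd}$ of a subspace of codimension $d$. The exponent is the Gaussian one precisely when $x\ge0.302\ldots$ Below this value it is first affine and then binomial, and it ends at Odlyzko's bound $2^{-d}$. As an application, OLS recovers the support of a sufficiently fast decaying $k$-sparse vector in $\mathbb R^m$ from close to $k+\log_2m$ noisy Bernoulli measurements.

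**Keywords:** compressed sensing, orthogonal least-squares, Bernoulli matrices, small-ball probability, Brascamp–Lieb inequality

## 1. Introduction

Sparse regression and compressed sensing ask for a vector $\boldsymbol\beta\in\mathbb R^m$ with $k$ nonzero entries, given the observations

$$
\mathbf y=\mathbf H\boldsymbol\beta+\boldsymbol\eta, \tag{1}
$$

where $\mathbf H\in\mathbb R^{n\times m}$ is known and $\boldsymbol\eta$ is noise. Orthogonal Matching Pursuit (OMP) [1] and Orthogonal Least-Squares (OLS) [2] build the support one index at a time. OMP with random measurements is analyzed in [3], and deterministic conditions for both methods are given in [4]. The two differ in one respect: OLS projects each column away from the chosen ones and then normalizes it. An analysis of OLS therefore needs lower bounds on the lengths of projected columns.

Hashemi and Vikalo [5] study OLS for Gaussian and Bernoulli matrices. Their Lemma 2.3, stated without proof, asserts that the squared length of a random column projected onto $d$ other columns is within a factor $1\pm\epsilon$ of its mean, except with probability $2e^{-dc_0(\epsilon)}$, where $c_0(\epsilon)=\epsilon^2/4-\epsilon^3/6$. For Gaussian columns this is a $\chi^2$ estimate, and the companion paper [6] states only that case. For Bernoulli columns the distribution depends on the subspace, which raises the following question. Let $\boldsymbol\xi$ be uniform on $\{\pm1\}^n$. What is the largest $\Lambda(x)$ such that

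$$
\Pr\{\|\mathbf P\boldsymbol\xi\|^2\le xd\}\le e^{-d\Lambda(x)} \tag{2}
$$

for all $n$, $d$ and all orthogonal projections $\mathbf P$ of rank $d$? In particular, is a Bernoulli column as safe as a Gaussian one?

The exponent $c_0$ is due to Achlioptas [7], in whose setting the $d$ coordinates of $\mathbf P\boldsymbol\xi$ are independent. For general $\mathbf P$ the Gaussian bound is known for the upper tail [8], but that argument does not apply to the lower tail. Odlyzko's lemma [9] gives $\Lambda(0)=\log2$. For $0<x<1$, bounds of the form (2) follow from Talagrand's inequality [10] and from the Hanson–Wright inequality [11]. The explicit version in [12] has exponent $(1-x)^2/(16-8x)$, and sharp Hanson–Wright constants for general sub-Gaussian entries are studied in [13]. Stronger small-ball estimates hold under structural assumptions on the matrix [14]. We know of no earlier result that determines $\Lambda(x)$ at any point of $(0,1)$.

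In this paper we determine $\Lambda$ on all of $[0,1]$. More generally, we find the supremum of $\mathbb E\exp(-\frac12\|\mathbf B\boldsymbol\xi-\mathbf z\|^2)$ over all matrices with prescribed singular values. Each singular direction of an extremal configuration is either a sum of two signs or a sum of very many. The same two extremizers compete in Haagerup's sharp Khintchine inequality [15]. From [15] and from Ball's theorem on sections of the cube [16] we take the use of the Fourier transform and the division into cases at squared weight $1/2$. Two further arguments are needed here: a heat flow that handles unequal singular values, and an entropy induction, carried out at a maximizer, that handles large weights.

Section 2 contains notation and lemmas. Section 3 proves the main inequality. Section 4 derives $\Lambda$ and a recovery guarantee for OLS, and Section 5 concludes.

## 2. Preliminaries and Notations

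Matrices and vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The vector $\boldsymbol\xi$ is uniform on $\{\pm1\}^n$, except that under $\mathbb E_\mu$ it has law $\mu$. The relative entropy of $\mu$ with respect to the uniform law is $D(\mu)$. The symbols $g$ and $\mathbf g$ denote a standard Gaussian variable and vector.

The columns of $\mathbf H$ are $\mathbf a_1,\dots,\mathbf a_m$. A Bernoulli column is a copy of $\boldsymbol\xi/\sqrt n$. For a set $\mathcal S$ of indices, $\mathbf P_{\mathcal S}^\perp$ projects onto the orthogonal complement of the corresponding columns. Starting from $\mathcal S_0=\emptyset$, OLS obtains $\mathcal S_i$ by adding to $\mathcal S_{i-1}$ an index $j$ that minimizes

$$
\|\mathbf P^\perp_{\mathcal S_{i-1}\cup\{j\}}\mathbf y\|. \tag{3}
$$

Equivalently, it maximizes $|\langle\mathbf y,\mathbf P^\perp_{\mathcal S_{i-1}}\mathbf a_j\rangle|/\|\mathbf P^\perp_{\mathcal S_{i-1}}\mathbf a_j\|$.

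For $t\ge0$ define

$$
M_\infty(t)=\frac1{\sqrt{1+t}},\qquad M_2(t)=\frac{1+e^{-t}}2,\qquad M=\max\{M_\infty,M_2\}.
$$

The first two are the values of $\mathbb Ee^{-tS^2/2}$ for $S=g$ and for $S=(\xi_1+\xi_2)/\sqrt2$. The derivative of $\log(M_2/M_\infty)$ has the sign of $e^t-1-2t$. Hence the two functions cross at exactly one positive point,

$$
t_0\approx2.3106,
$$

with $M=M_\infty$ on $[0,t_0]$ and $M=M_2$ on $[t_0,\infty)$. Their Legendre transforms $\sup_t\{-tx/2-\log M_\bullet(t)\}$ are

$$
\Lambda_\infty(x)=\frac{x-1-\log x}2,\qquad \Lambda_2(x)=\frac x2\log x+\frac{2-x}2\log(2-x).
$$

We use four lemmas, of which the first three are known.

**Lemma 2.1** (Gibbs variational principle). *For every $\varphi:\{\pm1\}^n\to\mathbb R$,*

$$
-\log\mathbb Ee^{-\varphi(\boldsymbol\xi)}=\min_\mu\{D(\mu)+\mathbb E_\mu\varphi\},
$$

*and the minimum is attained by $\mu\propto e^{-\varphi}$.*

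**Lemma 2.2** (Geometric Brascamp–Lieb inequality [16], Gaussian form). *Let $\mathbf u_i\in\mathbb R^d$ be unit vectors and $c_i>0$, with $\sum_ic_i\mathbf u_i\mathbf u_i^\top=\mathbf I$. For nonnegative measurable functions $f_i$,*

$$
\mathbb E\prod_if_i(\langle\mathbf u_i,\mathbf g\rangle)^{c_i}\le\prod_i\big(\mathbb Ef_i(g)\big)^{c_i}.
$$

**Lemma 2.3** (Szegő [17]). *If $\phi$ is concave and $s_1\le s_1'\le s_2\le\dots\le s_{d-1}'\le s_d$, then*

$$
\sum_a\phi(s_a)-\sum_a\phi(s_a')\le\phi\Big(\sum_as_a-\sum_as_a'\Big).
$$

This follows by induction from $\phi(s_1)+\phi(s_2)\le\phi(s_1')+\phi(s_1-s_1'+s_2)$.

The last lemma contains the numerical work of the paper.

**Lemma 2.4.** *Let $\tau=2.3$, $p\ge2$ and $f_p(x)=|\cos(x/\sqrt p)|^p$. There is a smooth positive solution $w(s,x)$ of $\partial_sw=\frac12\partial_x^2w$ on $[\tau,\infty)\times\mathbb R$, even and periodic in $x$, such that for all $s\ge\tau$ and all $x$:*

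*(i) $\mathbb Ef_p(x+\sqrt\tau g)\le w(\tau,x)$;*

*(ii) $\partial_x^2\log w(s,x)\ge\partial_x^2\log w(s,0)$;*

*(iii) $w(s,0)\le M(s)$.*

*Proof.* **Case $p\ge4$.** Put $L=\pi\sqrt p$ and

$$
w(s,x)=\frac{1-0.09/p}{\sqrt{1+s}}\,\Theta_s(x),\qquad \Theta_s(x)=\sum_{l\in\mathbb Z}e^{-\frac{(x-lL)^2}{2(1+s)}}.
$$

Since $\log\cos u\le-u^2/2-u^4/12$ for $|u|<\pi/2$, we have $f_p(x)\le\sum_l\psi(x-lL)$, where $\psi(y)=\exp(-y^2/2-y^4/(12p))$. With $\theta=\tau/(1+\tau)$, completing the square gives

$$
\mathbb E\psi(y+\sqrt\tau g)=\frac{e^{-\frac{y^2}{2(1+\tau)}}}{\sqrt{1+\tau}}\ \mathbb E\exp\Big(-\frac1{12p}\Big(\frac y{1+\tau}+\sqrt\theta g\Big)^4\Big).
$$

The last expectation is a convolution of two even unimodal functions, so it is largest at $y=0$. Put $\alpha=0.04/p\le0.01$. As $\theta^2>0.48$, that expectation is at most

$$
\mathbb Ee^{-\alpha g^4}\le1-3\alpha+\tfrac{105}2\alpha^2\le1-0.09/p .
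$$

This proves (i).

For (ii) we use an argument of Regev and Stephens-Davidowitz [18]. Splitting a double sum over $(l,l')$ by the parity of $l+l'$ gives

$$
\Theta_s(x+y)\Theta_s(x-y)=H_0(x)H_0(y)+H_1(x)H_1(y),\qquad H_e(x)=\sum_{j\equiv e\ (\mathrm{mod}\ 2)}e^{-\frac{(2x-jL)^2}{4(1+s)}}.
$$

By Cauchy–Schwarz, the square of the left side is at most $\Theta_s(2x)\Theta_s(2y)\Theta_s(0)^2$. A change of variables turns this into

$$
\Theta_s(x)^2\Theta_s(y)^2\le\Theta_s(x+y)\Theta_s(x-y)\Theta_s(0)^2 .
$$

Taking logarithms, dividing by $y^2$ and letting $y\to0$ yields (ii).

For $s\le3$ we have $\Theta_s(0)\le1+2.01e^{-1.2p}\le1+0.09/p$, so $w(s,0)\le M_\infty(s)$. By Poisson summation the Fourier coefficients of $w(s,\cdot)$ are positive, so $w(s,0)$ decreases in $s$. For $s\ge3$ it is therefore at most $M_\infty(3)=1/2\le M(s)$. This proves (iii).

**Case $2\le p\le4$.** Put $q=p/2$ and $\omega=\sqrt{2/q}$. Integration by parts gives the classical expansion

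$$
f_p(x)=A_q\Big(1+2\sum_{j\ge1}\rho_j\cos j\omega x\Big),\qquad \rho_j=\prod_{i=1}^j\frac{q-i+1}{q+i},
$$

where $A_q$ is the mean of $|\cos|^{2q}$. Since $A_1=1/2$ and $A_2=3/8$, Hölder's inequality gives $A_q\le\frac12(3/4)^{q-1}$. Averaging over $x+\sqrt\tau g$ multiplies the $j$th term by $e^{-j^2\tau/q}$. For $j\ge2$ we have $2|\rho_j|\le2\rho_2\le0.344(q-1)$, and $\sum_{j\ge2}e^{-1.15j^2}<0.0101$. Thus (i) holds for

$$
w(s,x)=\tfrac12\big(\tfrac34\big)^{q-1}\big(1+\delta+b(s)\cos\omega x\big),\qquad \delta=0.0035(q-1),\quad b(s)=\frac{2q}{q+1}e^{-s/q}.
$$

Let $\gamma=b(s)/(1+\delta)$, so that $\gamma\le\frac43e^{-1.15}<\frac12$, and let $c=\cos\omega x$. The left side of (ii) minus the right side equals

$$
\frac{\omega^2\gamma(1-c)\big(1-\gamma-\gamma^2(1+c)\big)}{(1+\gamma)(1+\gamma c)^2}\ge0 .
$$

For (iii) it suffices to show that

$$
(4/3)^{q-1}(1+e^{-s})-1-\delta-b(s)\ge0. \tag{4}
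$$

The left side is nondecreasing in $s$, because

$$
s(q-1)/q\ge1.15(q-1)\ge(q-1)\log\tfrac43+\log\tfrac{q+1}2 .
$$

So we may take $s=\tau$. With $r=\tau/q$,

$$
\frac{\partial}{\partial q}\log(1+b(\tau))=\frac{r+1/(q+1)}{q+\frac{q+1}2e^r}.
$$

The tangent to $e^r$ at $\log5.8$ gives $e^r\ge5.8(r-0.758)$. Hence the denominator minus $3.53$ times the numerator is at least

$$
4.47-\frac{1.449}q-1.2q-\frac{3.53}{q+1}.
$$

This is concave in $q$ and positive at $q=1$ and $q=2$. The derivative is therefore below $1/3.53<0.2833$ on $[1,2]$, and

$$
\log(1+\delta+b(\tau))\le\log(1+e^{-\tau})+0.2868(q-1).
$$

Since $\log\frac43>0.2876$, inequality (4) follows. ∎

## 3. Sharp Laplace Bound for Bernoulli Vectors

For a Gaussian vector, $\mathbb Ee^{-\|\mathbf B\mathbf g\|^2/2}=\prod_aM_\infty(\sigma_a^2)$ whatever the singular vectors of $\mathbf B$ are. For a sign vector the right singular vectors matter. Let $\mathbf T=\operatorname{diag}(t_1,\dots,t_d)$ be positive definite, let $\mathbf V\in\mathbb R^{d\times n}$ have orthonormal rows, and set

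$$
Z(\mathbf V,\mathbf z)=\mathbb E\exp\big(-\tfrac12\|\mathbf T^{1/2}\mathbf V\boldsymbol\xi-\mathbf z\|^2\big).
$$

Write $\mathbf v_i$ for the $i$th column of $\mathbf V$, and call $c_i=\|\mathbf v_i\|^2$ the weight of coordinate $i$.

We first treat small weights. The proof adapts the heat-flow proof of Lemma 2.2 [19, 20] by running the flow for a different time in each singular direction.

**Proposition 1.** *If $t_a\ge t_0$ for all $a$ and $c_i\le1/2$ for all $i$, then $Z(\mathbf V,\mathbf z)\le\prod_aM(t_a)$.*

*Proof.* Discard zero columns, and put $\mathbf u_i=\mathbf v_i/\sqrt{c_i}$ and $p_i=1/c_i\ge2$. Writing $e^{-\|\cdot\|^2/2}$ as the characteristic function of $\mathbf g$ and averaging over $\boldsymbol\xi$ gives

$$
Z\le\mathbb E\prod_i|\cos\langle\mathbf v_i,\mathbf T^{1/2}\mathbf g\rangle|=\mathbb E\prod_if_{p_i}(\langle\mathbf u_i,\mathbf T^{1/2}\mathbf g\rangle)^{c_i}.
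$$

Let $w_i$ be the function of Lemma 2.4 for $p_i$, and let $h_i=\log w_i$. Let $\mathbf X_s$ be a centered Gaussian vector with covariance $\operatorname{diag}((t_a-s)_+)$. For $s\ge\tau$ define

$$
F(s,\mathbf x)=\exp\sum_ic_ih_i(s,\langle\mathbf u_i,\mathbf x\rangle),\qquad Q(s)=\mathbb EF(s,\mathbf X_s).
$$

Since $t_a>\tau$, the vector $\mathbf T^{1/2}\mathbf g$ has the law of an independent sum $\mathbf X_\tau+\sqrt\tau\mathbf g$. Applying Lemma 2.2 conditionally on $\mathbf X_\tau$, and then Lemma 2.4(i), gives $Z\le Q(\tau)$.

The derivatives of $F$ are bounded on compact intervals of $s$. So $Q$ is continuous, and away from the points $t_a$,

$$
Q'(s)=\mathbb E\Big[\partial_sF-\tfrac12\sum_{a:\,t_a>s}\partial_a^2F\Big](s,\mathbf X_s).
$$

With primes on $h_i$ denoting space derivatives, the heat equation gives

$$
\frac{2\partial_sF}F=\sum_ic_i(h_i''+h_i'^2),\qquad \frac{\partial_a^2F}F=\sum_iV_{ai}^2h_i''+\Big(\sum_iV_{ai}\sqrt{c_i}\,h_i'\Big)^2 .
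$$

Consequently,

$$
Q'(s)\overset{(a)}\ge\tfrac12\,\mathbb E\Big[F\sum_{a:\,t_a<s}\sum_iV_{ai}^2h_i''\Big]\overset{(b)}\ge Q(s)\sum_{a:\,t_a<s}\sum_iV_{ai}^2\,\partial_sh_i(s,0).
$$

Here $(a)$ uses Bessel's inequality for the rows of $\mathbf V$ and $c_i=\sum_aV_{ai}^2$. Step $(b)$ uses Lemma 2.4(ii) and the identity $\frac12h_i''(s,0)=\partial_sh_i(s,0)$, which holds because $h_i$ is even.

Integrate $Q'/Q$ from $\tau$ to $\bar t=\max_at_a$. Since $\mathbf X_{\bar t}=0$, we have $\log Q(\bar t)=\sum_{a,i}V_{ai}^2h_i(\bar t,0)$, so the terms at $\bar t$ cancel. By Lemma 2.4(iii),

$$
\log Q(\tau)\le\sum_a\sum_iV_{ai}^2h_i(t_a,0)\le\sum_a\log M(t_a).\qquad∎
$$

Our main result removes both hypotheses of Proposition 1.

**Theorem 3.1.** *Let $\mathbf B$ be a real matrix with $n$ columns and nonzero singular values $\sigma_1,\dots,\sigma_d$. For every vector $\mathbf z$,*

$$
\mathbb E\exp\big(-\tfrac12\|\mathbf B\boldsymbol\xi-\mathbf z\|^2\big)\le\prod_{a=1}^dM(\sigma_a^2). \tag{5}
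$$

*For any prescribed $\sigma_1,\dots,\sigma_d$, the right side is the supremum of the left side over $n$ and $\mathbf B$, already with $\mathbf z=0$.*

*Proof.* Projecting $\mathbf z$ onto the range of $\mathbf B$ can only increase the left side. By the singular value decomposition it is therefore enough to bound $Z(\mathbf V,\mathbf z)$ with $t_a=\sigma_a^2$. Steps 1–4 do this when all $t_a\ge t_0$, by induction on $d$ and for all $n$ at once. The case $d=0$ is trivial.

**Step 1: the induction hypothesis in entropy form.** For $x>0$ let

$$
J(x)=\sup_{t\ge t_0}\{-tx/2-\log M_2(t)\}.
$$

Then $J$ is decreasing, and $J\le\Lambda_2$ on $(0,1]$. The supremum is attained at $t(x)=\log\frac{2-x}x$ if $x\le2/(1+e^{t_0})$, and at $t(x)=t_0$ otherwise. Moreover $J'(x)=-t(x)/2$. The function $xt(x)$ is increasing, since on the first range its derivative is $t(x)-2/(2-x)>t_0-2$. Hence $s\mapsto J(e^s)$ is concave.

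Let $\nu$ be a law on a cube with positive definite covariance. Let $\lambda_1',\dots,\lambda_{d-1}'$ be the eigenvalues of the compression of that covariance to some $(d-1)$-dimensional subspace. Take the corresponding eigenvectors as the rows of $\mathbf V'$, choose any $t_a'\ge t_0$, and put $\mathbf z'=\mathbb E_\nu\mathbf T'^{1/2}\mathbf V'\boldsymbol\xi$. Lemma 2.1 and the induction hypothesis give

$$
D(\nu)+\tfrac12\sum_at_a'\lambda_a'\ge-\sum_a\log M_2(t_a').
$$

Optimizing over the $t_a'$ yields

$$
D(\nu)\ge\sum_{a=1}^{d-1}J(\lambda_a'). \tag{6}
$$

**Step 2: passing to a maximizer.** Fix $n$ and $\mathbf T$. The matrices $\mathbf V$ form a compact set, and $Z\to0$ uniformly as $\|\mathbf z\|\to\infty$. So we may assume that $(\mathbf V,\mathbf z)$ maximizes $Z$. Put $\varphi_{\mathbf V,\mathbf z}=\frac12\|\mathbf T^{1/2}\mathbf V\boldsymbol\xi-\mathbf z\|^2$ and $\mu\propto e^{-\varphi_{\mathbf V,\mathbf z}}$. The covariance $\boldsymbol\Sigma$ of $\mu$ is positive definite, because $\mu$ has full support.

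For any other pair $(\tilde{\mathbf V},\tilde{\mathbf z})$, Lemma 2.1 gives

$$
D(\mu)+\mathbb E_\mu\varphi_{\tilde{\mathbf V},\tilde{\mathbf z}}\ge-\log Z(\tilde{\mathbf V},\tilde{\mathbf z})\ge-\log Z(\mathbf V,\mathbf z)=D(\mu)+\mathbb E_\mu\varphi_{\mathbf V,\mathbf z}.
$$

Thus $(\mathbf V,\mathbf z)$ minimizes $\mathbb E_\mu\varphi$ with $\mu$ held fixed. It follows that $\mathbf z=\mathbb E_\mu\mathbf T^{1/2}\mathbf V\boldsymbol\xi$, and that $\mathbf V$ minimizes $\operatorname{tr}(\mathbf A\boldsymbol\Sigma)$, where $\mathbf A=\mathbf V^\top\mathbf T\mathbf V$. Differentiating along $\mathbf Ve^{s\mathbf K}$ gives $\operatorname{tr}(\mathbf K(\boldsymbol\Sigma\mathbf A-\mathbf A\boldsymbol\Sigma))=0$ for every skew-symmetric $\mathbf K$. Hence $\mathbf A$ and $\boldsymbol\Sigma$ commute.

The row space $\mathcal E$ of $\mathbf V$ therefore has an orthonormal basis of common eigenvectors, with eigenvalues $t_a$ for $\mathbf A$ and $\lambda_a$ for $\boldsymbol\Sigma$. We obtain $-\log Z=D(\mu)+\frac12\sum_at_a\lambda_a$. By the definition of $J$, inequality (5) will follow from

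$$
D(\mu)\ge\sum_{a=1}^dJ(\lambda_a). \tag{7}
$$

If all weights of the maximizer are at most $1/2$, Proposition 1 already gives (5). So assume that $c=c_1>1/2$.

**Step 3: removing the heavy coordinate.** Write $\mathbf e_1=\sqrt c\,\mathbf u+\sqrt{1-c}\,\mathbf u'$ with unit vectors $\mathbf u\in\mathcal E$ and $\mathbf u'\perp\mathcal E$. If $c=1$, terms containing $\mathbf u'$ are omitted. Let $\mathcal E'=\mathcal E\cap\mathbf u^\perp$, and let $\lambda_a'$ be the eigenvalues of the compression of $\boldsymbol\Sigma$ to $\mathcal E'$.

Vectors in $\mathcal E'$ have first coordinate zero. So (6) applies to these $\lambda_a'$, with $\nu$ the law of $(\xi_2,\dots,\xi_n)$ under $\mu$. The $\lambda_a'$ interlace the $\lambda_a$, and Cramer's rule on the invariant subspace $\mathcal E$ gives

$$
\lambda:=\frac{\prod_a\lambda_a}{\prod_a\lambda_a'}=\frac1{\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u}.
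$$

Lemma 2.3 with $\phi(s)=J(e^s)$ gives $\sum_aJ(\lambda_a)-\sum_aJ(\lambda_a')\le J(\lambda)$. Hence (7) reduces to

$$
D(\mu)-D(\nu)\ge J(\lambda). \tag{8}
$$

The left side is nonnegative and $J(1)\le0$, so we may assume $\lambda<1$.

**Step 4: the heavy coordinate is predictable.** Every unit vector $\mathbf v$ satisfies $(\mathbf v^\top\boldsymbol\Sigma\mathbf v)(\mathbf v^\top\boldsymbol\Sigma^{-1}\mathbf v)\ge1$. Since $\mathcal E$ is invariant under $\boldsymbol\Sigma$,

$$
1\ge\Sigma_{11}=c\,\mathbf u^\top\boldsymbol\Sigma\mathbf u+(1-c)\,\mathbf u'^\top\boldsymbol\Sigma\mathbf u'\ge c\lambda+\frac{1-c}{\mathbf u'^\top\boldsymbol\Sigma^{-1}\mathbf u'}.
$$

Therefore

$$
(\boldsymbol\Sigma^{-1})_{11}\ge\frac c\lambda+\frac{(1-c)^2}{1-c\lambda}=1+\frac{c(1-\lambda)^2}{\lambda(1-c\lambda)}\ge\frac1{\lambda(2-\lambda)},
$$

where the last step uses $c\ge1/2$.

The number $1/(\boldsymbol\Sigma^{-1})_{11}$ is the mean squared error of the best affine predictor of $\xi_1$ from the other coordinates. The conditional mean $\hat\xi=\mathbb E_\mu[\xi_1\mid\xi_2,\dots,\xi_n]$ does at least as well. Thus $1-\mathbb E_\mu\hat\xi^2\le\lambda(2-\lambda)$, that is, $\mathbb E_\mu\hat\xi^2\ge(1-\lambda)^2$.

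A sign with mean $y$ has relative entropy

$$
\Lambda_2(1-y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)},
$$

which is a convex increasing function of $y^2$. The chain rule and Jensen's inequality now give

$$
D(\mu)-D(\nu)=\mathbb E_\mu\Lambda_2(1-\hat\xi)\ge\Lambda_2(\lambda)\ge J(\lambda).
$$

This proves (8) and completes the induction.

**Step 5: small singular values.** For each $a$ with $t_a<t_0$, put $\kappa_a=(1+t_0)/(1+t_a)$. Multiply $z_a$ and row $a$ of $\mathbf T^{1/2}\mathbf V$ by $\sqrt{\kappa_a}$. Then append $N$ new columns that equal $\sqrt{(\kappa_a-1)/N}$ in this row and vanish in all others. The rows remain orthogonal, and each modified row has squared length $t_0$. So the case already proved applies to the enlarged matrix.

Let $N\to\infty$. The central limit theorem and the identity

$$
\mathbb E\exp\big(-\tfrac12(\sqrt\kappa\,y+\sqrt{\kappa-1}\,g)^2\big)=\kappa^{-1/2}e^{-y^2/2}
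$$

give

$$
Z(\mathbf V,\mathbf z)\le\prod_{t_a\ge t_0}M(t_a)\prod_{t_a<t_0}\sqrt{\kappa_a}\,M(t_0).
$$

Since $\sqrt{\kappa_a}\,M(t_0)=M_\infty(t_a)$, this is (5).

**Step 6: sharpness.** Take rows with disjoint supports, so that the expectation factors. If $\sigma_a^2\ge t_0$, let row $a$ have two entries equal to $\sigma_a/\sqrt2$. It contributes $M_2(\sigma_a^2)$. Otherwise let it have $N$ entries equal to $\sigma_a/\sqrt N$. Its contribution tends to $M_\infty(\sigma_a^2)$ as $N\to\infty$. ∎

*Remark 1:* Theorem 3.1 gives the Gaussian comparison

$$
\mathbb Ee^{-\boldsymbol\xi^\top\mathbf A\boldsymbol\xi/2}\le\det(\mathbf I+\mathbf A)^{-1/2}\qquad\text{whenever }0\preceq\mathbf A\preceq t_0\mathbf I,
$$

and $t_0$ cannot be replaced by a larger number. Arguing as in Step 1, it also gives $D(\mu)\ge\sum_{\lambda_a\le1}\Lambda(\lambda_a)$ for every law $\mu$ on the cube. Here the $\lambda_a$ are the eigenvalues of the covariance of $\mu$, and $\Lambda$ is given by (10) below.

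*Remark 2:* The Gaussian lower-tail bound of Laurent and Massart [21] carries over to signs with the same constant. For every nonzero $\mathbf A\succeq0$ and $u>0$,

$$
\Pr\{\boldsymbol\xi^\top\mathbf A\boldsymbol\xi\le\operatorname{tr}\mathbf A-u\}\le e^{-u^2/(4\|\mathbf A\|_F^2)} .
$$

To see this, let $\theta=u/\|\mathbf A\|_F^2$ and let $\alpha_a$ be the eigenvalues of $\theta\mathbf A$. Replacing them by $\alpha_a'=\min\{\alpha_a,1\}$ decreases the quadratic form. By Markov's inequality and (5), the logarithm of the probability is at most $\frac12\sum_a(\alpha_a-\log(1+\alpha_a'))-\theta u/2$. It remains to use $\alpha_a-\log(1+\alpha_a')\le\alpha_a^2/2$.

## 4. Projected Columns and Recovery via OLS

The upper tail of a projection is well understood [8]. Suppose that $\mathbb Ee^{\langle\mathbf h,\mathbf X\rangle}\le e^{\|\mathbf h\|^2/2}$ for all $\mathbf h$, and that $\mathbf P$ is an orthogonal projection of rank $d$. For $0\le s<1$ we have $\mathbb Ee^{s\|\mathbf P\mathbf X\|^2/2}=\mathbb Ee^{\sqrt s\langle\mathbf P\mathbf g,\mathbf X\rangle}\le(1-s)^{-d/2}$, and so

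$$
\Pr\{\|\mathbf P\mathbf X\|^2\ge xd\}\le e^{-d\Lambda_\infty(x)},\qquad x\ge1. \tag{9}
$$

Theorem 3.1 supplies the lower tail. Put

$$
x_2=\frac2{1+e^{t_0}}\approx0.1805,\qquad x_\infty=\frac1{1+t_0}\approx0.3021 .
$$

The function $\log M$ is convex, with one-sided slopes $-x_\infty/2$ and $-x_2/2$ at $t_0$. Its Legendre transform is therefore

$$
\Lambda(x):=\sup_{t\ge0}\Big\{-\frac{tx}2-\log M(t)\Big\}=
\begin{cases}
\Lambda_2(x), & 0\le x\le x_2,\\[2pt]
\frac12\log(1+t_0)-\frac12t_0x, & x_2\le x\le x_\infty,\\[2pt]
\Lambda_\infty(x), & x_\infty\le x\le1.
\end{cases} \tag{10}
$$

The next theorem shows that this function answers the question posed in (2).

**Theorem 4.1.** *For every affine subspace $\mathcal L\subset\mathbb R^n$ of codimension $d$ and every $x\in[0,1]$,*

$$
\Pr\{\operatorname{dist}(\boldsymbol\xi,\mathcal L)^2\le xd\}\le e^{-d\Lambda(x)}. \tag{11}
$$

*For each fixed $x$, the supremum of the left side over $n$ and over linear subspaces of codimension $d$ is $e^{-d\Lambda(x)-o(d)}$ as $d\to\infty$.*

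*Proof.* We have $\operatorname{dist}(\boldsymbol\xi,\mathcal L)=\|\mathbf P\boldsymbol\xi-\mathbf z\|$ for some orthogonal projection $\mathbf P$ of rank $d$ and some $\mathbf z$. By Markov's inequality and Theorem 3.1, the probability is at most $(e^{tx/2}M(t))^d$ for every $t\ge0$. This gives (11).

For the converse, let $\mathcal L$ be orthogonal to $d$ vectors with disjoint supports. Let $d_1$ of them have two equal entries, and let the other $d_2=d-d_1$ have $N$ equal entries. As $N\to\infty$, the squared distance converges in law to an independent sum $U+W$, where $U/2\sim\operatorname{Bin}(d_1,\frac12)$ and $W\sim\chi^2_{d_2}$. By Cramér's theorem, for $0<y\le1$,

$$
\Pr\{U\le yd_1\}=e^{-d_1\Lambda_2(y)-o(d_1)},\qquad \Pr\{W<yd_2\}=e^{-d_2\Lambda_\infty(y)-o(d_2)} .
$$

Also $\Pr\{U=0\}=2^{-d_1}$.

Take $d_1=d$ if $x\le x_2$, and $d_1=0$ if $x\ge x_\infty$. Otherwise write $x=\theta x_2+(1-\theta)x_\infty$ and take $d_1=\lceil\theta d\rceil$. The events $U\le x_2d_1$ and $W<x_\infty d_2$ together imply $U+W<xd$. Their joint probability has exponent $\theta\Lambda(x_2)+(1-\theta)\Lambda(x_\infty)=\Lambda(x)$. ∎

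*Remark 3:* Taking $t=\epsilon$ in (10) gives $\Lambda(1-\epsilon)\ge\epsilon^2/4$, and $\Lambda_\infty(1+\epsilon)\ge c_0(\epsilon)$. So (9) and (11) prove the Bernoulli case of [5, Lemma 2.3], conditionally on any full-rank choice of the spanning columns. For $x<x_\infty$, however, $\Lambda(x)<\Lambda_\infty(x)$. In that range a Bernoulli column can be exponentially more likely than a Gaussian one to lie near a subspace.

*Remark 4:* Theorem 4.1 gives a sharp threshold for the denominators in OLS. Fix $x<1$. Suppose the chosen columns span a subspace of codimension $d$, and $m$ Bernoulli candidates are drawn independently of them and of each other. With probability at least $1-me^{-d\Lambda(x)}$, every projected candidate has squared length above $xd/n$. If instead $\log m\ge(1+\gamma)d\Lambda(x)$ for a fixed $\gamma>0$, then for suitable $n$ and chosen columns this fails with probability tending to one as $d\to\infty$.

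We now turn to recovery. Decay of the nonzero entries is known to help OLS [4, 22]. Theorem 4.1 turns this into an explicit count of measurements, with no incoherence assumption among the columns outside the support.

**Theorem 4.2.** *Let $\boldsymbol\beta$ have support $\{1,\dots,k\}$, where $k<\min\{n,m\}$. Let $\mathbf a_1,\dots,\mathbf a_k$ be independent Bernoulli columns, and let the remaining columns of $\mathbf H$ be arbitrary but independent of them. Fix $x\in(0,1)$ and $\epsilon_\eta\ge0$, and suppose that*

$$
\sqrt x\,|\beta_i|\ge4\Big(\sum_{l>i}\beta_l^2\Big)^{1/2}+2\epsilon_\eta\sqrt{\frac n{n-k}},\qquad1\le i\le k. \tag{12}
$$

*Then, with probability at least*

$$
1-\frac{m\,e^{-(n-k)\Lambda(x)}}{1-e^{-\Lambda(x)}}-7e^{-0.15(n-k)}, \tag{13}
$$

*OLS selects $1,\dots,k$ in its first $k$ iterations, simultaneously for all $\boldsymbol\eta$ with $\|\boldsymbol\eta\|\le\epsilon_\eta$.*

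*Proof.* For $i\le k$ and $j>i$, let $\mathcal L_{ij}$ be the span of $\mathbf a_1,\dots,\mathbf a_{i-1},\mathbf a_j$. It is independent of $\mathbf a_i$ and has codimension at least $n-i$. By Theorem 4.1,

$$
\operatorname{dist}(\mathbf a_i,\mathcal L_{ij})^2>x(n-i)/n \tag{14}
$$

except with probability $e^{-(n-i)\Lambda(x)}$.

Let $\mathbf P^\perp_{i-1}$ project onto the orthogonal complement of $\mathbf a_1,\dots,\mathbf a_{i-1}$, and let $d_i\ge n-i+1$ be its rank. Put $\mathbf q_i=\sum_{l>i}\beta_l\mathbf a_l$ and $s_i^2=\sum_{l>i}\beta_l^2$. For $i<k$, the vector $\sqrt n\,\mathbf q_i/s_i$ is independent of $\mathbf P_{i-1}^\perp$ and satisfies the hypothesis of (9). Also $\mathbf q_k=0$. Since $\Lambda_\infty(2)>0.15$,

$$
\|\mathbf P_{i-1}^\perp\mathbf q_i\|^2\le2d_is_i^2/n \tag{15}
$$

except with probability $e^{-0.15(n-i+1)}$. Summing the geometric series, all instances of (14) and (15) hold with probability at least (13).

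On this event the true columns are linearly independent, so $d_i=n-i+1\le2(n-i)$. Put $R_i=\|\mathbf P^\perp_{i-1}(\mathbf q_i+\boldsymbol\eta)\|$. By (15), (12) and (14), for every $j>i$,

$$
2R_i\le\Big(4s_i+2\epsilon_\eta\sqrt{\frac n{n-k}}\Big)\sqrt{\frac{n-i}n}<|\beta_i|\operatorname{dist}(\mathbf a_i,\mathcal L_{ij}).
$$

Suppose OLS has selected $1,\dots,i-1$. The residual norm (3) is at most $R_i$ for the index $i$. For any $j>i$ it is at least $|\beta_i|\operatorname{dist}(\mathbf a_i,\mathcal L_{ij})-R_i>R_i$. So OLS selects $i$, and the theorem follows by induction. ∎

For fixed $x$ and $\gamma>0$, the probability (13) tends to one as $m\to\infty$ provided that

$$
n\ge k+(1+\gamma)\frac{\log m}{\Lambda(x)} .
$$

Faster decay and weaker noise allow a smaller $x$ in (12), and $\Lambda(x)\to\log2$ as $x\to0$. The count then approaches $k+\log_2m$. The limiting coefficient of $\log m$ cannot be lowered: if $(m-k)2^{-n}\to\infty$, a Bernoulli matrix contains a duplicate of a true column with high probability. We do not claim that the count is optimal for fixed $x>0$.

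## 5. Conclusion

We found the optimal bound on the Laplace transform of $\|\mathbf B\boldsymbol\xi-\mathbf z\|^2$ in terms of the singular values of $\mathbf B$. From it we obtained the exact worst-case exponent for the distance between a sign vector and a subspace. A Bernoulli column obeys the Gaussian lower-tail bound until its projected squared length falls to about 30% of the mean. Below that level, subspaces built partly or wholly from pairs of coordinates are worse. These results justify the concentration estimate used in the analysis of OLS with Bernoulli matrices, and they give an explicit measurement count for decaying signals under bounded noise.

## References

[1] Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad, "Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition," *Proc. Asilomar Conf.*, 1993.

[2] S. Chen, S. A. Billings, and W. Luo, "Orthogonal least squares methods and their application to non-linear system identification," *Int. J. Control*, 1989.

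[3] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2007.

[4] C. Soussen, R. Gribonval, J. Idier, and C. Herzet, "Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares," *IEEE Trans. Inf. Theory*, 2013.

[5] A. Hashemi and H. Vikalo, "Sparse recovery via orthogonal least-squares under presence of noise," arXiv:1608.02554.

[6] A. Hashemi and H. Vikalo, "Accelerated orthogonal least-squares for large-scale sparse reconstruction," arXiv:1608.02549.

[7] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, 2003.

[8] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, 2012.

[9] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, 1988.

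[10] T. Tao and V. Vu, "On random ±1 matrices: Singularity and determinant," *Random Struct. Algorithms*, 2006.

[11] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, 2013.

[12] A. Cortinovis and D. Kressner, "On randomized trace estimates for indefinite matrices with an application to determinants," arXiv:2005.10009.

[13] "A sharp Hanson–Wright inequality by diagonal tilting," arXiv:2612.51047.

[14] A. Ferber, V. Jain, and Y. Zhao, "On the number of Hadamard matrices via anti-concentration," arXiv:1808.07222.

[15] U. Haagerup, "The best constants in the Khintchine inequality," *Studia Math.*, 1981.

[16] K. Ball, "Volumes of sections of cubes and related problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, 1989.

[17] G. Szegő, "Über eine Verallgemeinerung des Dirichletschen Integrals," *Math. Z.*, 1950.

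[18] O. Regev and N. Stephens-Davidowitz, "An inequality for Gaussians on lattices," *SIAM J. Discrete Math.*, 2017.

[19] E. A. Carlen, E. H. Lieb, and M. Loss, "A sharp analog of Young's inequality on $S^N$ and related entropy inequalities," *J. Geom. Anal.*, 2004.

[20] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, 2008.

[21] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[22] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," *IEEE Trans. Inf. Theory*, 2016.
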